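# Action Transitions Give the Policy Gradient at the Optimal Rate Without Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Gradient (PG) algorithms randomize their actions to find out which actions are better. Grudic and Ungar (2000a) proposed that in continuous domains the necessary comparisons can be read from the moments at which the agent changes action. We show that these *action transitions* make randomization unnecessary. Consider a deterministic switching controller in an unknown environment where motion across the switching boundary is smooth and transversal. We prove that its performance gradient is exactly an expected sum over its own transitions, even when the value function is discontinuous. We give an estimator that uses only $L$ logged episodes, and find the exact smoothness threshold at which error $L^{-1/2}$ is possible. We also find the minimax rate in a range below this threshold, and in the presence of obstacles. In all these cases, free exploration improves the rate by at most a logarithmic factor. Near a nondegenerate optimum the resulting algorithm has regret of order $\log L$, which is optimal.

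## 1. Introduction

PG reinforcement learning improves a policy with parameters $\theta$ by estimating the gradient of its expected return $\rho(\theta)$ (Williams, 1992; Sutton et al., 2000). The gradient depends on the relative values of different actions in the same state, so the standard estimators require a stochastic policy. Many controllers are instead deterministic. They divide the state space into regions and execute one action in each, so their logs never show two actions in the same state.

Grudic and Ungar (2000a) observed that when steps are small, the two sides of an action transition are nearly the same state. Their ATPG algorithm compares the sampled returns $\widehat Q_t$ and $\widehat Q_{t+1}$ whenever $a_t\neq a_{t+1}$. This comparison does not in general give the gradient. The two returns share their future, so with discount $\gamma$,
$$\widehat Q_t-\widehat Q_{t+1}=r_{t+1}-(1-\gamma)\widehat Q_{t+1}.$$
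With $\gamma=1$ and only a terminal reward, the difference vanishes before the last step, whatever the gradient is. The unbiasedness argument treats $\widehat Q_t$ as unbiased even after conditioning on $a_{t+1}$. The underlying question therefore remains: how much do action transitions reveal about the gradient?

Earlier answers need a model, exploration, or a nonparametric rate. Sensitivity formulas for switching surfaces use derivatives of the dynamics and costs (Boccadoro et al., 2005; Cassandras et al., 2010). Grudic and Ungar (2000b) randomize in a band around the boundary, and Munos (2006) uses the fluctuations of a stochastic policy together with the gradient of the reward. Kallus and Uehara (2020) estimate gradients of deterministic policies from exploratory data, at nonparametric rates.

The closest work is that of Ghosh and Wager (2025). They identify marginal effects of a threshold policy from its own logs in discrete time, by extending the regression discontinuity design. Even in its one-step form, that design has optimal error $L^{-\beta/(2\beta+1)}$ under smoothness $\beta$ (Porter, 2003), so no finite smoothness gives $L^{-1/2}$.

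This paper shows that the barrier disappears in the small-step limit that motivated ATPG, provided the state crosses the boundary smoothly.

## 2. The Proposed DTPG Algorithm

Suppose a switch is delayed slightly. Compared with the original path at the same distance past the boundary, the state is displaced *parallel to the boundary*. The displacement is determined by the velocities just before and after the switch, both of which are logged. Moreover, the displaced state lies on a path that the unchanged policy follows when it crosses at a nearby point. The consequences of changing the policy can therefore be learned from other episodes of the same policy.

The Deterministic Transition Policy Gradient (*DTPG*) algorithm uses this fact by comparing returns from neighboring transitions in *different* episodes. Let the boundary have dimension $d$. Let the value function have smoothness $\alpha\ge0$ along it, and let the density of transitions and the displacement have smoothness $\beta>1$. For $\alpha+\beta>d/2$ we prove that the minimax error is of order $L^{-\kappa}$, where
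$$\kappa=\min\left\{\frac12,\ \frac{\alpha+\beta-1}{2\beta},\ \frac{2(\alpha+\beta-1)}{2\alpha+2\beta+d}\right\}.\tag{1}$$
DTPG attains this rate, and no exploring agent has a better exponent. For all $\alpha\geq0$ and $\beta>1$, error $O(L^{-1/2})$ is attainable, with or without exploration, if and only if
$$\alpha\ge1\quad\text{and}\quad\alpha+\beta\ge d/2+2.\tag{2}$$

Several of our tools are established. Moving a derivative from a payoff onto a density is familiar in simulation (Fournié et al., 1999). Here it reduces the gradient to a weighted average derivative (Härdle & Stoker, 1989; Newey & Stoker, 1993). We average local polynomial slopes, as do Li et al. (2003), with cross-fitting (Newey & Robins, 2018). The addition of smoothness exponents under convolution is used by Giné and Nickl (2008). Thresholds like (2), and lower bounds built from random signs, go back to Bickel and Ritov (1988) and Robins et al. (2009).

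The new ingredients are the transition identity, a bias analysis that reaches (2) with an unknown density, and lower bounds that hold against exploring agents.

## 3. Policy Gradient Formulation

We work in continuous time, with an observed state in $\mathbb R^N$, and put $d=N-1\ge1$. The policy is deterministic, with parameters $\theta\in\mathbb R^D$, and $\rho(\theta)$ is its expected total reward in an episode. Deadlines and discounting can be represented by making time a state coordinate. We estimate the gradient at $\theta=0$, under the following assumptions.

**(A1) Policy.** There is an open region $U$, the *gate*, with known coordinates $(x,y)\in(-1,1)\times\Sigma$, where $\Sigma\subseteq\mathbb R^d$ is open. In $U$ the policy executes $a^-$ if $x<\xi(y;\theta)$ and $a^+$ otherwise. The function $\xi$ is $C^2$, $\xi(y;0)=0$, and $\xi(\cdot\,;\theta)$ vanishes outside a compact set $S\subset\Sigma$. Outside $U$ the policy does not depend on $\theta$. The gate may be thin, and it may have several components, each with its own pair of actions.

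**(A2) Motion in the gate.** In $U$, action $a^\pm$ moves the state along an unknown $C^2$ vector field $(\dot x^\pm,\dot y^\pm)$ with $\dot x^\pm>0$, and earns reward at an unknown continuous rate $r^\pm$. Episodes neither begin nor end in $U$, and enter it only through its boundary.

**(A3) Motion elsewhere.** Outside $U$ the environment is any strong Markov process with rewards. For $\theta$ near $0$, from any starting state, an episode makes at most $K$ transitions in the gate and has total absolute reward at most $B$.

Under the policy $\theta=0$, let $Y_k\in\Sigma$ be the location of the $k$th transition in the gate, and $\widehat Q_k$ the reward collected after it. Let $V(y)$ be the value of the state $(0,y)$, so that $E[\widehat Q_k\mid Y_k]=V(Y_k)$.

**(A4) Transition density.** The sum over $k$ of the sub-probability laws of $Y_k$ has a density $q$, which is positive and $C^1$ near $S$.

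With $\psi(y)=\partial_\theta\xi(y;0)\in\mathbb R^D$, define at the point $(0,y)$
$$w(y)=\left(\frac{\dot y^-}{\dot x^-}-\frac{\dot y^+}{\dot x^+}\right)\psi(y)^{\top},\qquad c(y)=\left(\frac{r^-}{\dot x^-}-\frac{r^+}{\dot x^+}\right)\psi(y).\tag{3}$$
Both vanish outside $S$. Both are *observed* at every transition, because they involve only one-sided velocities and reward rates. The divergence of a $d\times D$ matrix field is taken column by column, and matrices carry the Frobenius norm.

For the rates we need quantitative assumptions. Let $S^+$ be the closed $1/B$-neighborhood of $S$. Write $C^\beta$ for functions with $\lfloor\beta\rfloor$ bounded continuous derivatives, the last being Hölder of order $\beta-\lfloor\beta\rfloor$. For $\alpha\ge0$ and $\beta>1$, the class $\mathcal E(\alpha,\beta)$ consists of the problems satisfying (A1)–(A4) such that:

- $K\le B$, $S^+\subset\Sigma$, $|c|\le B$ and $\|w\|_{C^\beta}\le B$;
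- on $S^+$, $q\ge1/B$ and $q$ agrees with a function of $C^\beta(\mathbb R^d)$ norm at most $B$;
- on $S^+$, $V$ agrees with a function of Sobolev $H^\alpha(\mathbb R^d)$ norm at most $B$.

The class $\mathcal E(\mathrm{BV},\beta)$ replaces the Sobolev norm by total variation. It allows the jumps that occur when only some paths go on to hit an obstacle. Unless stated otherwise, positive constants $C,C'$ depend only on $d,\alpha,\beta,B$. In particular, they do not depend on $D$.

## 4. Deterministic Transition Policy Gradient

### 4.1 Transition Identity

**Theorem 1: Transition Identity.** *Assume (A1)–(A4), and let $\lambda=-\operatorname{div}(qw)/q$ on $S$ and $\lambda=0$ elsewhere. Then $\rho$ is differentiable at $0$, and*
$$\frac{\partial\rho}{\partial\theta}=\int\big(qc-V\operatorname{div}(qw)\big)\,dy=E\sum_k\Big[c(Y_k)+\lambda(Y_k)\,\widehat Q_k\Big].\tag{4}$$

No continuity of $V$ is required, and the weight $\lambda$ does not depend on the rewards.

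**Proof:** We first replace the change of policy by a jump along the boundary. Let $\Phi^\pm(x,y)$ solve $d\Phi/dx=\dot y^\pm/\dot x^\pm$ with $\Phi^\pm(0,y)=y$, and put $e^\pm=r^\pm/\dot x^\pm$.

For small $\theta$, the quantity $x-\xi(y;\theta)$ increases strictly along both fields near the boundary. The incoming curve labeled $y$ therefore switches once, at the solution $x_*$ of $x_*=\xi(\Phi^-(x_*,y);\theta)$. It leaves on the outgoing curve labeled $T_\theta(y)$, where
$$\Phi^+(x_*,T_\theta(y))=\Phi^-(x_*,y).$$
Its reward is that of the incoming curve up to $x=0$, plus that of the outgoing curve from $x=0$ onward, plus
$$c_\theta(y)=\int_0^{x_*}\big[e^-(x,\Phi^-(x,y))-e^+(x,\Phi^+(x,T_\theta y))\big]\,dx.$$
Thus policy $\theta$ has the same return as a process that follows policy $0$, but at each transition collects $c_\theta(y)$ and jumps from $y$ to $T_\theta(y)$.

Outside $S$ we have $T_\theta(y)=y$ and $c_\theta=0$. By the implicit function theorem, $T_\theta(y)$ is jointly $C^2$ and $x_*=\psi^\top\theta+o(|\theta|)$. Hence, uniformly in $y$,
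$$T_\theta(y)=y+w(y)\theta+o(|\theta|),\qquad c_\theta(y)=c(y)^\top\theta+o(|\theta|).$$
For small $\theta$, $T_\theta$ is a diffeomorphism.

Let $P$ be the substochastic kernel from one transition to the next under policy $0$. Let $V_\theta(y)$ be the value of the jumping process just after it lands at $y$. These values are uniformly bounded by (A3). Put
$$\Delta_\theta=c_\theta+V_\theta\circ T_\theta-V_\theta.$$
The Markov property gives $V_\theta-V=P(\Delta_\theta+V_\theta-V)$. Also, $\rho(\theta)-\rho(0)$ is the integral of $\Delta_\theta+V_\theta-V$ against the law of $Y_1$. Iterating,
$$V_\theta-V=\sum_{j=1}^{K}P^j\Delta_\theta,\qquad \rho(\theta)-\rho(0)=\int q\,\Delta_\theta\,dy.\tag{5}$$

The image of $q$ under $T_\theta$ has density $q-\operatorname{div}(qw)^\top\theta+o(|\theta|)$ uniformly on $S$, and density $q$ elsewhere. Therefore
$$\rho(\theta)-\rho(0)=\theta^\top\int\big(qc-V_\theta\operatorname{div}(qw)\big)\,dy+o(|\theta|).$$

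It remains to replace $V_\theta$ by $V$. Let $u$ be a component of $\operatorname{div}(qw)$. Then $|u|$ is at most a constant times $q$. Since $qP\le q$ as measures, each $uP^j$ has an integrable density $u_j$. By (5),
$$\left|\int u\,(V_\theta-V)\right|\le\sum_{j=1}^K\Big(\|u_j\|_1\|c_\theta\|_\infty+\|V_\theta\|_\infty\,\|(T_\theta)_\#u_j-u_j\|_1\Big),$$
where $\#$ denotes the image density. The last norm tends to zero for continuous compactly supported densities, and so by approximation for all integrable ones. This proves the first equality in (4). The second follows from the definitions of $q$ and $V$. □

### 4.2 DTPG Approximation

The weight $\lambda$ involves the unknown density $q$. The following estimator does not require it.

From each episode, draw $k$ uniformly from $\{1,\dots,K\}$ and record $Y=Y_k$, $G=\widehat Q_k$, $w(Y)$ and $c(Y)$. If there is no $k$th transition, the record is empty and contributes zero to every sum. The records are independent, $Y$ has sub-probability density $p=q/K$, and $E[G\mid Y]=V(Y)$. Divide the records into sets $I$ and $J$ of size $n=\lfloor L/2\rfloor$.

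Let $m=\lceil\alpha+\beta\rceil$, taking $\alpha=1$ for the BV class. Let $\phi(z)$ be the vector of monomials of degree at most $m$ in $z\in\mathbb R^d$, multiplied by the indicator of $|z|\le1$. Let $\Pi$ be the matrix that extracts the $d$ linear coefficients. For a bandwidth $h\le1/(2B)$, put $\nu=nh^d$, $z_j=(Y_j-y)/h$, and
$$\widehat\Gamma_y=\frac1\nu\sum_{j\in J}\phi(z_j)\phi(z_j)^\top,\qquad \widehat u_y=\frac1\nu\sum_{j\in J}\phi(z_j)G_j .$$

Within distance $1/(2B)$ of $S$, the means $\Gamma_y=\int\phi(z)\phi(z)^\top p(y+hz)\,dz$ lie in a compact set of positive definite matrices determined by $d,m,B$. Fix a smooth cutoff $\chi$, with values in $[0,1]$, that equals $1$ near this set and has compact support among positive definite matrices. Put $\Psi(\Gamma)=\chi(\Gamma)\Gamma^{-1}$, extended by zero. Define
$$\widehat g(y)=\frac1h\,\Pi\,\Psi(\widehat\Gamma_y)\,\widehat u_y,\qquad \frac{\widehat{\partial\rho}}{\partial\theta}=\frac Kn\sum_{i\in I}\Big[c(Y_i)+w(Y_i)^\top\widehat g(Y_i)\Big].\tag{6}$$
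The *DTPG approximation* is the average of (6) and the same expression with $I$ and $J$ exchanged.

The local slopes $\widehat g$ need not be accurate. At the threshold (2), their individual noise does not tend to zero. Only their average must be accurate.

**Theorem 2: DTPG Approximation.** *Let $L$ be sufficiently large, and choose $h$ as at the end of the proof.*

*(a) If $\alpha+\beta>d/2$, the root mean squared error of DTPG on $\mathcal E(\alpha,\beta)$ is at most $CL^{-\kappa}$.*

*(b) If $\beta\ge d/2$, its root mean squared error on $\mathcal E(\mathrm{BV},\beta)$ is at most $CL^{-\beta/(2\beta+1)}$.*

*(c) If $\alpha\ge1$ and $\alpha+\beta>d/2+2$, then for each fixed problem in $\mathcal E(\alpha,\beta)$, $\sqrt L$ times the error is asymptotically normal, with mean zero and the covariance of*
$$K\big[c(Y)+w(Y)^\top\nabla V(Y)+\lambda(Y)(G-V(Y))\big].$$

We use two standard properties of $V$. First, there is a smooth $V_h$ such that
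$$\|V-V_h\|_{L^1(S^+)}\le Ch^\alpha,\qquad\|\partial^jV_h\|_{L^1(S^+)}\le Ch^{\alpha-|j|}\quad(\alpha\le|j|\le m+1).\tag{7}$$
In the Sobolev case, truncate the Fourier transform at frequency $1/h$ and note that $S^+$ has volume at most $B^2$. In the BV case, mollify at scale $h$. Second, the quantity
$$\Omega(h)=h^{-2}\sup_{|t|\le h}\int_S|V(y+t)-V(y)|^2dy$$
is at most $Ch^{2\min(\alpha,1)-2}$ in the Sobolev case, and at most $C/h$ in the BV case.

A single slope has bias of order $h^{\alpha-1}$. The next two lemmas show that averaging gains a further factor $h^\beta$, even though each slope inverts a random matrix. All integrals in $z$ are over the unit ball.

**Lemma 1.** *Let $A(y,z)\in\mathbb R^D$ vanish for $y\notin S$. Suppose that $\|A(\cdot,z)\|_{C^\beta}\le C$ and $\int A(y,z)\phi(z)^\top dz=b(y)^\top\Pi$ for a matrix field $b$. Put $k_h(y)=h^{-1}\int A(y-hz,z)\,dz$. Then*
$$\|k_h+\operatorname{div}b\|_\infty\le Ch^{\beta-1},\qquad\left|\int V\,(k_h+\operatorname{div}b)\,dy\right|\le Ch^{\alpha+\beta-1}.$$

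**Proof:** Let $\ell=\lfloor\beta\rfloor$. Expand $A(y-hz,z)$ in its first argument to order $\ell$, with remainder $O(h^\beta)$. By the moment condition, all the terms integrate to zero in $z$ except the linear ones, which give $-h\operatorname{div}b$. This proves the first bound. With (7), it also proves the second bound with $V-V_h$ in place of $V$.

For $V_h$, integration by parts and the moment condition give
$$\int V_h(k_h+\operatorname{div}b)=\frac1h\iint A(y,z)\Big[V_h(y+hz)-\sum_{|j|\le m}\partial^jV_h(y)\frac{(hz)^j}{j!}\Big]dy\,dz.$$
By the integral form of Taylor's remainder, the norm of this expression is at most $Ch^m$ times the supremum of
$$\left|\int A(y,z)\,\partial^jV_h(y+t)\,dy\right|,\qquad |j|=m+1,\ |t|\le h,\ |z|\le1 .$$

Integrate by parts $\ell$ times, and call the resulting derivative of $A$ by the name $\tilde A$. Its mollification $\tilde A_h$ at scale $h$ satisfies $\|\tilde A-\tilde A_h\|_\infty\le Ch^{\beta-\ell}$ and $\|\nabla\tilde A_h\|_\infty\le Ch^{\beta-\ell-1}$. Integrate by parts once more in the term containing $\tilde A_h$. Since $m-\ell\ge\alpha$, (7) bounds the supremum by
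$$Ch^{\beta-\ell}h^{\alpha-(m+1-\ell)}+Ch^{\beta-\ell-1}h^{\alpha-(m-\ell)}=2Ch^{\alpha+\beta-m-1}.\qquad□$$

**Lemma 2.** *Let $\Xi$ be a smooth compactly supported function of a symmetric matrix. Let $\Gamma'_y$ be the sum defining $\widehat\Gamma_y$, restricted to $n'\le n$ records. Then, within distance $1/(2B)$ of $S$, the function $y\mapsto E\,\Xi(\Gamma_0+\Gamma'_y)$ has local $C^\beta$ norm bounded uniformly in $n'$, $n$, $h$ and the matrix $\Gamma_0$.*

**Proof:** The contribution of one record has law
$$\delta_0+h^d\int\big(\delta_{\phi(z)\phi(z)^\top/\nu}-\delta_0\big)\,u(z)\,dz,\qquad u=p(y+h\,\cdot).$$
The expectation is therefore a polynomial functional $\mathcal L(u)$ that does not otherwise depend on $y$. Consider it on the convex set of $u$ for which this law is a probability measure.

Its $k$th derivative in directions $u_1,\dots,u_k$ is zero for $k>n'$, and otherwise equals
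$$n'(n'-1)\cdots(n'-k+1)\,h^{dk}\int E\big[\mathcal D_{z_1,\dots,z_k}\big]\prod_{i=1}^k u_i(z_i)\,dz_i .$$
Here $\mathcal D$ is the $k$-fold finite difference of $\Xi$ with increments $\phi(z_i)\phi(z_i)^\top/\nu$, taken at $\Gamma_0$ plus the contributions of $n'-k$ records. Since $\Xi$ is smooth, $|\mathcal D|\le C_k\nu^{-k}$. The prefactor is at most $\nu^k$.

Thus each derivative of $\mathcal L$ is bounded, uniformly in $n'$, $n$ and $h$, with respect to the supremum norm on $u$. The map $y\mapsto p(y+h\,\cdot)$ is $C^\beta$ in that norm, and the chain rule completes the proof. □

**Proof of Theorem 2:** Assume $\nu\ge1$, and put $b=pw$ and $W=\int b^\top\widehat g\,dy$. Given the records in $J$, the mean of (6) is $K\int pc+KW$. By Theorem 1, the target is $K\int pc-K\int V\operatorname{div}b$. We bound three sources of error.

*Bias.* Conditioning on one record gives $EW=\int Vk_h$, where $k_h$ is built from
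$$A(y,z)=b(y)^\top\Pi\;E\big[\Psi\big(\Gamma'_y+\phi(z)\phi(z)^\top/\nu\big)\big]\,\phi(z)\,p(y+hz),$$
and $\Gamma'_y$ uses $n-1$ records. By Lemma 2, $\|A(\cdot,z)\|_{C^\beta}\le C$. The same conditioning shows that
$$\int A(y,z)\phi(z)^\top dz=b^\top\Pi\,E[\Psi(\widehat\Gamma_y)\widehat\Gamma_y]=\bar\chi(y)\,b^\top\Pi,\qquad\bar\chi(y)=E\chi(\widehat\Gamma_y).$$
Lemma 1 therefore applies with $\bar\chi b$ in place of $b$.

Bernstein's inequality, applied to the entries of $\widehat\Gamma_y$, gives $1-\bar\chi\le Ce^{-\nu/C}$. By Lemma 2, $\bar\chi$ is bounded in $C^\beta$. Since $\beta>1$, interpolation gives a bound of the same exponential form for $\nabla\bar\chi$ on $S$. Hence
$$\Big|EW+\int V\operatorname{div}b\Big|\le C\big(h^{\alpha+\beta-1}+e^{-\nu/C}\big).\tag{8}$$

*Variance of $W$.* Write $Z_y=(\widehat\Gamma_y,\widehat u_y)$, $\bar Z_y=EZ_y$ and $F(\Gamma,u)=\Pi\Psi(\Gamma)u$. Then $E|Z_y-\bar Z_y|^2\le C/\nu$. These points lie in the convex cone $|u|\le C\Gamma_{00}$, where $\Gamma_{00}$ is the entry for the constant monomial. On this cone $F$ has bounded first and second derivatives. Expand
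$$F(Z_y)=F(\bar Z_y)+DF(\bar Z_y)(Z_y-\bar Z_y)+R_y(Z_y),\qquad|\nabla R_y(Z)|\le C|Z-\bar Z_y|.$$

Consider first the remainder. Let $Z_y^{(j)}$ be $Z_y$ with record $j$ deleted, which is independent of $Y_j$. The deletion changes $h^{-1}\int b^\top R_y\,dy$ by at most
$$\frac C{h\nu}\int_{y\in S,\ |y-Y_j|\le h}\big(|Z^{(j)}_y-\bar Z_y|+\nu^{-1}\big)\,dy .$$
This has root mean square at most $C/(nh\sqrt\nu)$. By the Efron–Stein inequality, the remainder contributes variance at most $C/(n^2h^{d+2})$.

Now put $\eta_y=\Gamma_y^{-1}E\widehat u_y$. The linear term contributes $n^{-1}\sum_{j\in J}\zeta(Y_j,G_j)$ to $W$, where $\zeta$ has mean zero and
$$\zeta(Y,G)=\frac1h\int \Big[b(y)^\top\Pi\,\Gamma_y^{-1}\phi(z)\big(G-\phi(z)^\top\eta_y\big)\Big]_{y=Y-hz}\,dz .$$
Adding and subtracting $V(Y)$ gives $\zeta=\lambda_h(Y)(G-V(Y))+\varrho(Y)$.

Apply the first bound of Lemma 1 to $A(y,z)=b(y)^\top\Pi\Gamma_y^{-1}\phi(z)p(y+hz)$, for which $k_h=p\lambda_h$. It gives $\lambda_h=\lambda+O(h^{\beta-1})$ uniformly. For the other part, the Cauchy–Schwarz inequality gives
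$$E|\varrho(Y)|^2\le \frac C{h^2}\int_S\int|V(y+hz)-\phi(z)^\top\eta_y|^2\,dz\,dy.\tag{9}$$
The polynomial $\phi^\top\eta_y$ is a least squares fit with a weight bounded above and below. Up to a constant factor, it may therefore be replaced in (9) by any polynomial of degree at most $m$. The constant $V(y)$ gives $E|\varrho|^2\le C\Omega(h)$.

*Variance given $J$.* This is at most $Cn^{-1}(1+\int_S|\widehat g|^2)$. We have $E|\widehat g(y)-h^{-1}\Pi\eta_y|^2\le C/(h^2\nu)$. Since constants have zero slope,
$$h^{-1}\Pi\eta_y=h^{-1}\Pi\,\Gamma_y^{-1}\int\phi(z)\big(V(y+hz)-V(y)\big)p(y+hz)\,dz,\tag{10}$$
whose squared $L^2(S)$ norm is at most $C\Omega(h)$.

Combining the three parts, the mean squared error is at most
$$C\left(h^{2(\alpha+\beta-1)}+\frac{1+\Omega(h)}n+\frac1{n^2h^{d+2}}+e^{-\nu/C}\right).\tag{11}$$

For (a), let $h_1=n^{-2/(2\alpha+2\beta+d)}$. Take $h=h_1$ if $\alpha\ge1$, and $h=\max(h_1,n^{-1/(2\beta)})$ otherwise. Since $\alpha+\beta>d/2$, $\nu$ grows as a power of $n$, and (11) is $O(n^{-2\kappa})$.

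For (b), take $h=n^{-1/(2\beta+1)}$. Then $nh^{d+1}\ge1$, and (11) is $O(h^{2\beta}+1/(nh))$.

For (c), take $h=h_1$. The bias and the remainder are $o(n^{-1/2})$, and $h^2\nu\to\infty$. Since $V\in H^1$, the function $V(y+hz)-V(y)-hz^\top\nabla V(y)$ is $o(h)$ in $L^2$. So (9) tends to zero, and (10) tends to $\nabla V$ in $L^2(S)$.

Up to $o_P(n^{-1/2})$, the error of (6) is then the centered average of $K(c+w^\top\nabla V)$ over $I$, plus the average of $K\lambda(G-V)$ over $J$. Exchange $I$ and $J$, average, and apply the central limit theorem. □

### 4.3 Episodic DTPG Algorithm

Let $\Theta$ be a compact convex set of parameters on which $-\Lambda\,\mathrm{Id}\preceq\nabla^2\rho\preceq-\mu\,\mathrm{Id}$, with $\mu>0$ and an interior maximizer $\theta^*$. For example, $\Theta$ may be a small ball around a nondegenerate local optimum. Put $\gamma_0=1-\mu/(2\Lambda)$, and take $L_0$ large enough for Theorem 2. Starting from $\theta_0\in\Theta$, repeat for $j=0,1,\dots$:

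**STEP 1:** *Estimate the Gradient:* Run the deterministic policy $\theta_j$ for $L_j=\lceil L_0\gamma_0^{-2j}\rceil$ episodes, and compute the DTPG approximation.

**STEP 2:** *Move the Boundary:* Let $\theta_{j+1}$ be the projection onto $\Theta$ of $\theta_j+\Lambda^{-1}\widehat{\partial\rho}/\partial\theta$.

The *regret* is the expected sum, over episodes, of $\rho(\theta^*)-\rho(\theta)$, where $\theta$ is the parameter used in that episode.

**Theorem 3: Logarithmic Regret.** *Suppose that (2) holds, and that the problem centered at each $\theta\in\Theta$ belongs to $\mathcal E(\alpha,\beta)$. Then the regret over the first $L$ episodes is $O(\log L)$, with a constant that also depends on $\mu$, $\Lambda$, $L_0$ and the diameter of $\Theta$.*

**Proof:** Let $\epsilon_j^2=E|\theta_j-\theta^*|^2$. An exact gradient step contracts the distance to $\theta^*$ by the factor $1-\mu/\Lambda$, and projection does not increase it. Theorem 2(a) gives
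$$\epsilon_{j+1}\le(1-\mu/\Lambda)\epsilon_j+O(\gamma_0^j).$$
Since $1-\mu/\Lambda<\gamma_0$, it follows that $\epsilon_j=O(\gamma_0^j)$. Round $j$ has regret at most $L_j\Lambda\epsilon_j^2/2=O(1)$, and $L$ episodes span $O(\log L)$ rounds. □

By comparison, a learner that sees only noisy values of the objective has worst-case regret of order at least $\sqrt L$, even for strongly concave quadratics (Shamir, 2013).

## 5. Comparison with All Other Algorithms

Let $\mathcal R_{\rm log}$ be the minimax root mean squared error over all gradient estimators that see $L$ complete episodes of policy $0$. Let $\mathcal R_{\rm expl}$ be the same quantity for agents that choose their actions freely and adaptively for $L$ episodes, with starting states drawn by the environment. Either kind of agent may use any function approximation. Clearly $\mathcal R_{\rm expl}\le\mathcal R_{\rm log}$. Throughout this section, $B$ is sufficiently large in terms of $d,\alpha,\beta$, and $L$ is large.

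All our lower bounds use the following problems, with $K=D=1$. Action $a^-$ has velocity $(1,e_1)$, and $a^+$ has velocity $(1,0)$. The boundary is $\xi=\theta\psi(y)$, where $\psi$ is smooth, supported in $S=[-1,2]^d$, and equal to $1$ on $[0,1]^d$. An episode starts at $(-1,Y-e_1)$, where $Y$ has density $q$. It ends at $x=1$ with a single reward $\pm1$ of mean $V(y)$.

Under policy $0$ the transition occurs at $Y$, and the gradient is $-\int V\,\partial_1(q\psi)$. Each $q$ will be a perturbation of the uniform density $q_0=5^{-d}$ on $[-2,3]^d$.

We use Le Cam's method. Suppose that two priors over problems have constant gradients a distance $\Delta$ apart, and that the resulting laws of the data have Kullback–Leibler divergence at most $1/2$. Then every estimator has worst-case root mean squared error at least a universal multiple of $\Delta$.

### 5.1 Smooth Value Functions

**Theorem 4: Optimality.** *On $\mathcal E(\alpha,\beta)$ with $\alpha+\beta>d/2$,*
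$$\mathcal R_{\rm log}\ge C'L^{-\kappa},\qquad\mathcal R_{\rm expl}\ge C'(L\log L)^{-\kappa}.$$
*The logarithm can be omitted when either of the first two terms attains the minimum in (1). For all $\alpha\ge0$ and $\beta>1$, each of the two risks is $O(L^{-1/2})$ if and only if (2) holds.*

**Proof:** Fix a nonzero smooth function $f$ supported inside the unit cube. Divide $[0,1]^d$ into cells of side $h$ with corners $y_j$, rounding $1/h$ up to an integer. Put $f_j(y)=f((y-y_j)/h)$ and $f'_j(y)=(\partial_1f)((y-y_j)/h)$, so that $\int f_j'=0$. For signs $\omega_j$ and $\omega_j'$, let
$$q=q_0\Big(1+\sigma\sum_j\omega_jf_j'\Big),\qquad V=\tau\sum_j\omega_j'f_j .$$
These problems belong to the class if $\sigma\le\varepsilon h^\beta$ and $\tau=\varepsilon h^\alpha$, for a small constant $\varepsilon$. For noninteger $\alpha$, the Sobolev bound follows by interpolation. The gradient is
$$q_0\,\sigma\tau\,h^{d-1}\,\|\partial_1f\|_2^2\sum_j\omega_j\omega_j'.\tag{12}$$

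*First two terms.* Take $\omega'\equiv1$ and $\sigma\le\varepsilon L^{-1/2}$, and compare $\omega\equiv1$ with $\omega\equiv-1$. The two problems differ only in their starting distributions. For any agent, the divergence is therefore at most $CL\sigma^2\le C\varepsilon^2$.

With $h=1$ and $\sigma=\varepsilon L^{-1/2}$, the separation in (12) is of order $L^{-1/2}$. With $h\asymp L^{-1/(2\beta)}$ and $\sigma=\varepsilon h^\beta$, it is of order $L^{-(\alpha+\beta-1)/(2\beta)}$.

*Third term.* Take $\sigma=\varepsilon h^\beta$ and independent uniform signs $\omega_j$. Compare the hypotheses $\omega'=\omega$ and $\omega'=-\omega$. Their gradients are separated by order $h^{\alpha+\beta-1}$.

Reveal all the starting states in advance, which can only help the agent. They have the same law under both hypotheses. Given these states, the $\omega_j$ are independent, with means $\tanh X_j$, where
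$$X_j=\sum_{i=1}^L\operatorname{artanh}\big(\sigma f_j'(Y_i)\big).$$

Suppose an episode ends at a point $y$ in cell $j$. The likelihood factorizes over cells, even when actions are chosen adaptively. Under the two hypotheses, the conditional mean of the reward given the past is thus $\tau f_j(y)\tanh(X_j'\pm X_j)$, where $X'_j$ is half the log likelihood ratio of the earlier rewards in that cell. This reward adds at most $C\tau^2s_j$ to the divergence, where $s_j=\min(1,X_j^2)$. Episodes ending outside the cells add nothing.

Under policy $0$, the number $n_j$ of episodes ending in cell $j$ is the number of $Y_i$ in it. Given $\omega$ and the counts, $X_j$ is a sum of $n_j$ independent terms whose means and variances are $O(\sigma^2)$. Hence
$$E[s_j\mid n_j]\le\min\big(1,\,Cn_j\sigma^2+Cn_j^2\sigma^4\big)\le Cn_j\sigma^2.$$
When $Lh^d\ge1$, the chain rule bounds the total divergence by
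$$C\sigma^2\tau^2\sum_jEn_j^2\le C\varepsilon^4L^2h^{2\alpha+2\beta+d}.$$
The choice $h\asymp L^{-2/(2\alpha+2\beta+d)}$ proves the bound on $\mathcal R_{\rm log}$. Here $Lh^d$ grows as a power of $L$, because $\alpha+\beta>d/2$.

For an exploring agent, the divergence is at most $CL\tau^2E\max_js_j$. Given $\omega$, $X_j$ is a sum of independent terms bounded by $C\sigma$, and its mean and variance are $O(Lh^d\sigma^2)$. When $Lh^d\ge\log L$, Bernstein's inequality and a union bound give
$$E\max_js_j\le CLh^d\sigma^2\log L.$$
The contribution of the mean is absorbed using $\min(1,t^2)\le t$. The choice $h\asymp(L^2\log L)^{-1/(2\alpha+2\beta+d)}$ proves the bound on $\mathcal R_{\rm expl}$.

Finally, $\kappa=1/2$ is equivalent to (2). With Theorem 2(a), this proves the last assertion when $\alpha+\beta>d/2$. Otherwise, choose $\alpha'>\alpha$ with $d/2<\alpha'+\beta<d/2+2$, and apply the lower bounds to the subclass $\mathcal E(\alpha',\beta)$. □

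### 5.2 Discontinuous Value Functions

**Theorem 5: The Cost of an Obstacle.** *On $\mathcal E(\mathrm{BV},\beta)$ with $\beta\ge d/2$, both $\mathcal R_{\rm log}$ and $\mathcal R_{\rm expl}$ are of exact order $L^{-\beta/(2\beta+1)}$.*

**Proof:** Theorem 2(b) gives the upper bound. For the lower bound, let $V=\frac12\mathbf 1\{y_1>\frac12\}$ on $[-2,3]^d$, and
$$q_\pm=q_0\Big(1\pm\varepsilon h^\beta f_0\big((y_1-\tfrac12)/h\big)\,f_*(y_2,\dots,y_d)\Big).$$
Here $f_0$ is smooth and supported in $(-\frac12,\frac12)$, with $f_0(0)=1$ and $\int f_0=0$. The function $f_*$ is a nonzero, nonnegative smooth bump in $(0,1)^{d-1}$, or $1$ if $d=1$.

The gradient is half the integral of $q_\pm\psi$ over the plane $y_1=\frac12$, so the separation is of order $h^\beta$. Only the starting distributions differ, so for any agent the divergence is at most $C\varepsilon^2Lh^{2\beta+1}$. Take $h=L^{-1/(2\beta+1)}$. □

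### 5.3 Regret

**Theorem 6: Optimal Regret.** *There is a family of problems, satisfying the assumptions of Theorem 3 uniformly, on which every learner that plays policies from $\Theta$ has worst-case regret $\Omega(\log L)$.*

**Proof:** Let $V$ be smooth, nonzero and supported in $[\frac14,\frac34]^d$, with $\int V=0$ and $|V|\le\frac14$. For small $|t|$ let $q_t=q_0(1+V+t\,\partial_1V)$. For small $|\theta|$,
$$\rho_t(\theta)=\int q_t(y)\,V(y+\theta e_1)\,dy.$$
At $t=\theta=0$ we have $\partial_\theta\rho=0$ and $-\partial_\theta^2\rho=\partial_t\partial_\theta\rho=q_0\|\partial_1V\|_2^2>0$.

On small intervals of $t$ and $\theta$, the objective is therefore uniformly strongly concave, and its maximizer satisfies $d\theta^*/dt\ge\frac12$. The gate coordinate $2(x-\theta\psi(y))$ puts the problem centered at $\theta$ in $\mathcal E(\alpha,\beta)$.

The data depend on $t$ only through the starting states, each of which has Fisher information at most a constant $I_1$. Put a smooth prior on $t$ that vanishes at the endpoints and has finite Fisher information $I_0$. By the van Trees inequality (Gill & Levit, 1995), any estimate of $\theta^*(t)$ from $l$ episodes has Bayes mean squared error at least $(E\,d\theta^*/dt)^2/(lI_1+I_0)$. Apply this to the parameter played in episode $l+1$, use strong concavity, and sum over $l$. □

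## 6. Discussion and Conclusion

Grudic and Ungar argued that the performance gradient can be obtained from direct samples of the return at action transitions. Theorem 1 gives an exact form of this claim. The informative comparison is between neighboring transitions along the boundary, and it requires no randomized actions. When $\alpha+\beta>d/2$, no combination of exploration and function approximation improves on the resulting exponent. Discontinuous value functions leave the identity intact, but Theorem 5 shows that they slow down every estimator.

The assumptions limit these conclusions. We work in the continuous-time limit with an observed state. On the part of the boundary being tuned, motion must be noise-free and transversal, and the transition density must be positive. Sliding, grazing and diffusion there are excluded, although all are allowed elsewhere. Our rates therefore do not contradict the regression discontinuity bounds for noisy discrete steps. The bandwidth and polynomial degree use knowledge of $\alpha$ and $\beta$. For $\alpha+\beta\le d/2$ we have proved that error $L^{-1/2}$ is impossible, but have not determined the exact rate.
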